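# Reconstructing Strings from Optimally Few Traces at Low Deletion Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A trace of an $n$-bit string is what remains after each bit is deleted independently with a known probability $q$. Batu, Kannan, Khanna and McGregor observed that exact reconstruction of an arbitrary string needs $\Omega(nq)$ traces, and gave an algorithm for $q\le n^{-1/2-\epsilon}$. We show that $O(nq)$ traces suffice, in polynomial time and with any fixed error probability, whenever $(\log n)^C/n\le q\le n^{-1/6}(\log n)^{-C}$. Here $C$ is a large absolute constant. The exponent $1/6$ is sharp: for $n^{-1/6}\le q\le 1/2$, we prove that $\Omega(n^{3/2}q^4)$ traces are necessary.

For uniformly random strings, we show that $O(\log n+q\log^2 n)$ traces suffice when $q\le(\log n)^{-1/6}(\log\log n)^{-C}$. This is optimal up to a constant factor if also $q\ge1/\log n$, and the exponent $1/6$ is again sharp.

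## 1 Introduction

Let $x=x_1x_2\ldots x_n$ be an unknown binary string. A deletion channel removes each bit independently with probability $q$ and outputs the remaining bits in order. The output is called a *trace*. As a function of $n$ and $q$, how many independent traces determine $x$?

Batu, Kannan, Khanna and McGregor [1] posed this question as a model for inferring an ancestral sequence from its descendants. They proved two main results. A random string can be recovered from $O(\log n)$ traces when $q$ is a small constant times $1/\log n$. An arbitrary string can be recovered from $O(n\log n)$ traces when $q\le n^{-1/2-\epsilon}$; more precisely, their procedure makes $O(nq\log n)$ repetitions with a constant number of traces each. They also gave the lower bound $\Omega(nq(1-q))$.

Chen, De, Lee, Servedio and Sinha [5] extended the second result to $q\le n^{-1/3-\epsilon}$, using $O(n^{4/3})$ traces. Their algorithm measures each long periodic stretch from $\tilde O(nq)$ traces. They identify the condition $\sqrt{nq}\ll1/q$ as the obstacle to going further. Recently, Burudgunte, Valiant and Wang [2] proved a quasipolynomial bound for constant $q$. Preprints of OpenAI [12, 13] sharpen it, and give polynomial sample size and running time for $q\le n^{-\epsilon}$, with an unspecified exponent depending on $\epsilon$. For constant $q$, the lower bound was raised to $\tilde\Omega(n^{5/4})$ by Holden and Lyons [9], to $\tilde\Omega(n^{3/2})$ by Chase [3], and to $n^{\Omega(\log\log n)}$ in [14]. So the bound $nq$ of [1] is nearly right at very low rates and far from the truth at constant rates. These works do not locate the change.

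For random strings and constant $q$, subpolynomially many traces suffice [10], and Rubinstein [16] reduces the problem to a shifted worst-case problem of logarithmic length. These results allow larger $q$ than ours, but do not determine the order of the number of traces.

**1.1 Our Techniques and Results:** We determine the number of traces up to a constant factor in a wide range of rates, and we find where that range ends.

- *Random strings.* If $q\le(\log n)^{-1/6}(\log\log n)^{-C-1}$, then $O(\log n+q\log^2n)$ traces suffice (Theorem 3.1). This contains the sample bound in the first result of [1].
- *Arbitrary strings.* If $(\log n)^C/n\le q\le n^{-1/6}(\log n)^{-C}$, then $O(nq)$ traces suffice for any fixed error probability (Theorem 4.1). This is fewer than $n^{5/6}$ traces throughout the range.
- *Lower bounds.* The bounds $q\log^2n$ and $nq$ are optimal. Moreover, random strings need $\Omega(q^4\log^{5/2}n)$ traces for $(\log n)^{-1/6}\le q\le1/2$, and arbitrary strings need $\Omega(n^{3/2}q^4)$ for $n^{-1/6}\le q\le 1/2$ (Theorem 4.2). Hence the two upper bounds are false once $q(\log n)^{1/6}\to\infty$ and $qn^{1/6}\to\infty$, respectively.

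Our algorithms run in polynomial time, but the degree is large. We leave polylogarithmic gaps at the thresholds (in $\log n$ for random strings), and we prove no upper bound beyond them.

The exponent $1/6$ arises as follows. Counting symbols locates a position of $x$ in a trace to within about $\sqrt{nq}$. In an alternating stretch, single deletions are visible and only double deletions are hidden, so the uncertainty drops to about $R=q\sqrt n$. However, a true irregularity in the stretch looks like the $qR$ nearby irregularities made by the channel. Finding its exact position costs $R^2\cdot qR=n^{3/2}q^4$ traces, which equals $nq$ at $q=n^{-1/6}$. Most of our work shows that nothing harder happens below this rate.

We recover one bit at a time, aligning each trace with the known prefix. The alignment can fail with a probability much larger than the signal we must measure. We cancel these failures by taking linear combinations of alignments, with coefficients of both signs and bounded total weight.

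Several ingredients are borrowed. Greedy embedding is the pointer rule of Bitwise Majority Alignment [1]. Deserts, and the detection of their ends by forbidden subwords, come from [5]. Aligning first and then correcting for a random shift follows [10, 16]. Estimating subwords by inverting the channel appears in [4, 6]. The aperiodic extension in Lemma 2.2 is due to Robson [15] and was used for traces by Chase [4]. Our lower bounds use Chase's pair of strings [3], the two-bit blocks of [9], and the transfer to random strings from [11].

## 2 Preliminaries

Throughout, $0<q\le1/2$ is known, $p=1-q$, logarithms are natural, and $n$ is large. *Positions* refer to the source string. Running times count arithmetic operations and biased coin flips at unit cost. We omit immaterial roundings.

We use two standard inequalities for a function $X$ of $M$ independent deletion indicators. Let $\Delta_jX$ be the change in $X$ when indicator $j$ is switched. The Efron–Stein inequality gives $\operatorname{Var}X\le q\sum_j\mathbb E(\Delta_jX)^2$. If all $\Delta_jX$ are $O(1)$, Freedman's inequality [8] gives
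$$\Pr(|X-\mathbb EX|\ge z)\le2\exp(-\Omega(z^2/(qM+z))).$$

**DEFINITION 2.1. (RULE)** *A* rule *reads a trace from left to right and decides, from the symbols read so far, when to stop. It* lands *at the source position of the last symbol read (at $0$ if it reads nothing, and nowhere if it never stops). A* signed rule *is a real linear combination $\sum_r c_rS_r$ of rules. Its* weight *is $\sum_r|c_r|$, and its* landing measure *is $\nu(j)=\sum_rc_r\Pr(S_r\text{ lands at }j)$.*

Given that a rule lands at $j$, the unread symbols form a fresh trace of $x[j+1..]$. To apply a statistic $F$ after a signed rule, we compute $\sum_rc_rF(\text{part unread by }S_r)$, omitting rules that do not stop. The result is bounded by the weight times $\sup|F|$, and its expectation is
$$\sum_j\nu(j)\,\mathbb EF(\text{trace of }x[j+1..]).\tag{2.1}$$
Signed rules can be composed, and their weights multiply.

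**LEMMA 2.1.** *Let $q\le1/4$ and $\omega=(1-2q)^{-1}$.*

*(a) The signed rule $\sum_{r\ge1}p^{-1}(-q/p)^{r-1}[\text{stop at the }r\text{th }1]$ has weight $\omega$. Its landing measure is the unit mass at the first $1$ of $x$, or zero if there is none. This also holds conditionally on which zeros are deleted.*

*(b) Counting all symbols in place of ones gives a signed rule $A$ of weight $\omega$ whose landing measure is the unit mass at position $1$.*

*(c) For a word $w$ of length $k$, let*
$$h_w(z)=\sum_{t_1<\dots<t_k:\ z_{t_1}\cdots z_{t_k}=w}p^{-k}(-q/p)^{t_k-k}.$$
*Then $|h_w|\le\omega^k$. On a trace of $x$, its expectation is $1$ if $x$ begins with $w$, and $0$ otherwise.*

*Proof.* In (a), the mass at the $a$th $1$ is $\sum_r\binom{a-1}{r-1}q^{a-r}(-q)^{r-1}$, which is $1$ for $a=1$ and $0$ otherwise. Part (b) is the same. In (c), source positions $j_1<\dots<j_k$ that spell $w$ contribute $(q+p(-q/p))^{j_k-k}$ to the expectation. This vanishes unless $j_k=k$. The bounds follow by summing geometric series. ∎

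**DEFINITION 2.2. (MARKER)** *For a given even $k$, a* marker *is a word of length $k$ with no period at most $k/2$.*

**LEMMA 2.2.** *Two occurrences of the same marker start more than $k/2$ apart. If $|v|=k-1$, then $v0$ or $v1$ is a marker. A word of length at least $k$ that contains no marker has a period at most $k/2$.*

*Proof.* The first claim is immediate. The Fine–Wilf theorem [7] says that a word of length at least $P+P'-\gcd(P,P')$ with periods $P,P'$ has period $\gcd(P,P')$. So if $v$ has periods $P,P'\le k/2$, then $v_{k-P}=v_{k-P'}$, and both periods prescribe the same next symbol. This proves the second claim. Applied to consecutive windows, it proves the third. ∎

**2.1 The Next-Bit Tournament Algorithm:** The algorithm compares hypotheses about how a known prefix continues.

**DEFINITION 2.3.** *A* test *is a statistic $F$ of one trace, with $|F|\le1$, together with a threshold $\theta$. It separates two sets of strings with* margin *$\delta$ if $\mathbb EF\ge\theta+\delta$ on one set and $\mathbb EF\le\theta-\delta$ on the other.*

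Comparing the mean of $F$ over $m$ traces with $\theta$ gives the wrong answer with probability at most $e^{-m\delta^2/2}$. An *extension* of a word $u$ is $u$ followed by at least $n$ further bits. Our main technical statement is proved in Section 4.

**LEMMA 2.3.** *There is an absolute constant $C$ such that the following holds for $q\le n^{-1/6}(\log n)^{-C}$ and every word $u$ with $|u|<n$. The extensions of $u$ can be divided into $n^{O(1)}$ classes so that:*

- *the bit after $u$ is constant on each class;*
- *any two classes with different next bits are separated by a test with margin $\Omega(1/\sqrt{1+nq})$.*

*The classes and tests can be constructed from $u$ in polynomial time, with failure probability at most $e^{-n}$. The tests can be evaluated in polynomial time.*

We append $(01)^n$ to $x$, by appending an independent simulated trace of this word to each trace. Then $x$ is an extension of every prefix that we consider.

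> **Next-Bit Tournament**
> Let $u$ be the empty word.
> While $|u|<n$:
>   Construct the classes and tests for $u$.
>   Run each test on all $m$ traces.
>   Choose a class that wins all its tests, and append its next bit to $u$.

If all tests involving the true class answer correctly, the appended bit is correct. The traces can be reused, since a union bound is needed only over the $n$ true prefixes.

## 3 Reconstructing Random Strings

In this section $x$ is uniformly random and $q=o(1)$. We construct a signed rule that lands at a known position within $O(\log n)$ of the next bit. We then apply Lemma 2.3 at logarithmic length.

Embed the trace greedily in $x$. A pointer $r$ starts at $0$, and each symbol read moves it to the least $r'>r$ at which $x$ has that symbol. The *lag* after source position $t$ is $t-r$, which is never negative.

For an interval $I=(t_0,t_1]$, let $\pi(I)$ be the probability over deletions that the lag stays positive throughout $I$, if it is zero after $t_0$. This depends only on the bits of $x$ in $I$, and can be computed by dynamic programming. Call $I$ *bad* if $\pi(I)>Kq(0.9)^{|I|}$, where $K$ is a large constant. Let $\Lambda=\lceil30\log n\rceil$.

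**LEMMA 3.1.** *With probability $1-O(n^{-2})$, every $\Lambda$ consecutive positions in $[n]$ include one that lies in no bad subinterval of $[n]$.*

*Proof.* Average over both $x$ and the deletions. The first position of $I$ must be deleted. While the lag is positive, each new source bit is independent of the earlier bit $x_{r+1}$. So the lag rises by one with probability $q$, stays with probability $p/2$, and falls with probability $p/2$. Each step multiplies the expectation of $10^{\mathrm{lag}}$, restricted to paths that stay positive, by at most $10q+0.55\le0.6$. Hence $\mathbb E\pi(I)\le q(0.6)^{|I|-1}$, and $I$ is bad with probability at most $(2/K)(2/3)^{|I|}$.

Suppose bad intervals cover a window $J$ of length $\Lambda$. Taking alternate members of a minimal cover gives disjoint bad intervals that meet $J$ and have total length at least $\Lambda/2$. Disjoint intervals are bad independently. So the probability of a cover is at most
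$$(3/4)^{\Lambda/2}\prod_{I\cap J\ne\emptyset}\Big(1+\frac2K(8/9)^{|I|}\Big)\le(3/4)^{\Lambda/2}e^{O(\Lambda/K)}\le n^{-3}.$$
A union bound over $J$ finishes the proof. ∎

**LEMMA 3.2.** *Let $x$ satisfy Lemma 3.1 and let $2\Lambda\le i<n$. From $x[1..i]$ we can compute $j\in(i-2\Lambda,i-\Lambda]$ and a signed rule of weight at most $2$ whose landing measure is within $O(1/n)$, in $\ell_1$, of the unit mass at $j$.*

*Proof.* Choose $j$ in this range lying in no bad subinterval of $[i]$. Stop when the pointer reaches or passes $j$, and let $S\ge j$ be the landing position. If $S>j+d$, the lag is positive throughout $[j,j+d]$. Summing over its last zero before $j$ gives
$$\Pr(S>j+d)=O(q(0.9)^d)\qquad(0\le d\le\Lambda).$$

The polynomial $f(z)=\sum_{d=0}^\Lambda\Pr(S=j+d)z^d$ is computable from the prefix. In the submultiplicative norm $\|\sum a_dz^d\|=\sum|a_d|(1.05)^d$, we have $\|1-f\|=O(q)$. Thus $1/f=\sum_dc_dz^d$ has norm $1+O(q)$.

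Follow the stopping rule by $\sum_{d\le\Lambda}c_dA^d$, where $A$ is from Lemma 2.1(b). Since $\omega\le1.05$, the weight is at most $2$. The landing measure is the unit mass at $j$, up to an error $O((0.9)^\Lambda+(1.05)^{-\Lambda})=O(1/n)$. ∎

**THEOREM 3.1.** *If $q\le(\log n)^{-1/6}(\log\log n)^{-C-1}$, a uniformly random $n$-bit string can be reconstructed in polynomial time from $O(\log n+q\log^2n)$ traces, with probability $1-O(1/n)$.*

*Proof.* Suppose $x[1..i]$ is known. If $i<2\Lambda$, put $j=0$. Otherwise apply Lemma 3.2. Then use the tests of Lemma 2.3 for $u=x[j+1..i]$, with $2\Lambda$ in place of $n$. By (2.1), the resulting tests have margin $\Omega(1/\sqrt{1+q\log n})$. There are $n(\log n)^{O(1)}$ tests in all, and $O((1+q\log n)\log n)$ traces make each error probability at most $n^{-3}$. ∎

## 4 Reconstructing Arbitrary Strings

We now prove Lemma 2.3, with the sharper margins needed for the bound $O(nq)$. Fix $u$, let $i=|u|$, and let $x$ be an extension of $u$. A quantity is *negligible* if it is $O(n^{-4})$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform in $u$, $x$ and $q$.

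The numbers used to construct our tests are probabilities or expectations for traces of known words. Simulation approximates them to any inverse-polynomial accuracy in polynomial time, with total failure probability at most $e^{-n}$. Such errors do not affect the arguments, so we treat these numbers as known.

**Very small rates.** First suppose $nq<(\log n)^C$, and take $k=2\lceil n^{1/4}\rceil$. If $i<k$, the statistic $h_{u0}$ gives constant margin. Otherwise choose a bit $c$ such that $w=u[i-k+2..i]\,c$ is a marker. Let $B$ count the retained positions up to $j_0=i+1-k$, and let $\theta$ be a mode of $B$. Accept if $w$ follows the $t$th trace symbol for some $t\in[\theta-k/10,\theta]$.

Except with probability $O(n^{-1/2})$, we have $|B-\theta|<k/10$ and no position within $2k$ of $j_0$ is deleted. Assume this. If $x_{i+1}=c$, we accept whenever $B\le\theta$. If $x_{i+1}\ne c$, then $w$ can follow position $j_0+d$, with $|d|\le k/5$, only for $d\ge1$: a negative $d$ would give $w$ the period $|d|$. So we accept only if $B<\theta$. Since $\Pr(B=\theta)=\Omega(1/\sqrt{1+nq})$, Lemma 2.3 holds in this case.

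**Parameters.** From now on $nq\ge(\log n)^C$. Set
$$\lambda=\lceil\log n\rceil,\qquad\sigma=\sqrt{nq},\qquad W=2\lambda\sigma,\qquad\ell=\lambda^4\sigma,$$
$$\tau=\lambda^3+\lambda^2\sqrt{q\ell},\qquad k=\lambda^3\tau,\qquad R=\lambda(k+q\sqrt n+\sqrt\sigma),\qquad\rho=\lambda^3R,$$
with $k$ even. Up to powers of $\lambda$ that do not depend on $C$, we have $k\lesssim1+\sqrt{q\sigma}$ and $\rho\lesssim q\sqrt n+\sqrt\sigma$. For $C$ large enough, it follows that
$$qk\le n^{-1/25},\qquad q^2\rho=o(1),\qquad k^2=o(\sigma/\lambda),\qquad\rho\lambda(\lambda+\sqrt{q\rho})=o(\sigma/\lambda).\tag{4.1}$$
The critical terms are $q^3\sqrt n=(nq^6)^{1/2}$ in the second estimate and $q^2n^{3/4}/\sigma=(nq^6)^{1/4}$ in the last.

W.o.p., every interval $I$ among the first $2n$ positions has $q|I|\pm(\lambda\sqrt{q|I|}+\lambda^2)$ deletions. We call this *regularity*. The deviation is always at most $W$, and it is $o(\tau)$ when $|I|=O(\ell)$.

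Our first tool removes the effect of rare alignment failures.

**LEMMA 4.1.** *Let $s\le i$, $\tau\le r\le\ell$ and $0\le d=O(\ell)$. Suppose a rule lands in $[s-D,s]$ w.o.p., and within $r$ of $s-d$ with probability $1-o(1)$. Then there is a random integer $V$, with $|V|\le\lambda^2r$, such that the following holds. For every integer $t$, there is a signed rule of weight at most $2$ whose landing measure on positions $j>s$ is*
$$\nu_t(j)=p\Pr(Z_j=t),\qquad Z_j=1+\mathrm{Bin}(j-s-1,p)-V,$$
*up to negligible $\ell_1$ error. Here $V$ is independent of the binomial. If $t\ge\lambda^2(D+r)$, the landing measure on positions $j\le s$ is negligible.*

*Proof.* Condition on landing in $[s-D,s]$. Let $B$ count the retained positions after the landing position, up to $s$. It is independent of the deletions after $s$. Put $B_0=\lfloor pd\rfloor$ and let $\gamma$ be the law of $B_0-B$. By regularity, $\gamma$ has mass $1-o(1)$ on $[-2r,2r]$.

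Let $U$ be the uniform law on $\{1,\dots,20r\}$, and let $\mathbf 1$ be the unit mass at $0$. Then $\|U*(\mathbf 1-\gamma)\|_1\le1/5+o(1)\le1/2$. With $M=10\lambda$, define
$$c=U^{*M}*\sum_{a=0}^{M-1}(\mathbf 1-\gamma)^{*a}.$$
Then $\|c\|_1\le2$, and telescoping gives $\|c*\gamma-U^{*M}\|_1\le2^{-M}$. Let $V$ have law $U^{*M}$.

Give coefficient $c(v)$ to the rule that runs the original rule and then reads $t+B_0+v$ more symbols. Omit the terms where this number is not positive. Such a rule lands at $j>s$ exactly when $j$ is the $(t+v+B_0-B)$th retained position after $s$. This cannot happen for an omitted term. Up to negligible error, the total mass at $j$ is therefore the probability that $j$ is the $(t+V)$th retained position after $s$, which is $\nu_t(j)$.

Finally, $c$ is supported on $|v|=O(\lambda(D+r))$. So if $t\ge\lambda^2(D+r)$, every term passes $s$. ∎

**DEFINITION 4.1.** *A* desert *is a subword of length $\ell$ with a period at most $100$. Its* background *$b$ is its two-sided periodic extension, and $P$ denotes its least period. A position $j$ of a word $z$ is a* defect *if $z[j-P..j]$ is not a subword of $b$.*

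The $P$ rotations of a least period are distinct. So if an interval of positions has no defect, then the symbols in it, together with the preceding $P$ symbols, form a subword of $b$.

Fix $N=10^5$. The channel creates many defects, but it rarely imitates a pattern of $N$ of them.

**LEMMA 4.2.** *Let $a_1<\dots<a_N\le2n$ be the first $N$ defects of a word $z$, with $a_N-a_1=O(\ell)$. There is a rule, depending only on $b$ and the differences $a_r-a_1$, with the following property. Apply it to the retained symbols of $z[j+1..]$. Simultaneously for all $j<a_1-P$, it lands in $[a_1,a_N]$ w.o.p., and at $a_{N/2}$ with probability $1-o(1)$.*

*Proof.* A *match* consists of distinct defects $t_r$ of the trace, indexed by $N/2$ values $r\in[N]$, such that $|t_r-t_{r'}-p(a_r-a_{r'})|\le\tau$ for all pairs. Stop as soon as a match is complete. By regularity, the source positions in a match completed by $a_N$ have differences $a_r-a_{r'}\pm2\tau$.

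A trace defect is *genuine* if its $P+1$ symbols were consecutive in $z$, and *spurious* otherwise. A genuine defect comes from a defect of $z$. A spurious one has a deletion among the $P$ preceding source positions, so each deletion accounts for at most $P$ of them.

A wholly spurious match needs at least $N/(2P)\ge500$ deletions in one of $O(n)$ sets of size $O(\tau)$. By (4.1), this has negligible probability. Destroying more than half of the defects $a_r$ needs at least $N/(2P+2)$ deletions among $O(1)$ positions, which is also negligible. So the rule lands in $[a_1,a_N]$ w.o.p.

With probability $1-O(q)$ all $N$ defects are intact, and then, by regularity, the rule stops by $a_{N/2}$. An earlier match must contain a spurious defect, and w.o.p. also a genuine one. This requires a deletion within $3\tau$ of one of the $N^3$ numbers $a_r-a_{r'}+a_{r''}$, which has probability $O(q\tau)=o(1)$. None of these events depends on $j$. ∎

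To measure distance in a periodic stretch we use a *clock*. Let $b$ be a two-sided word with any least period $P\ge2$. The clock has an integer reading $r$. Each symbol read moves it to the least $r'>r$ at which $b$ has that symbol. The integers skipped are *holes*.

On a stretch where $x_j=b_j$, define the lag after position $j$ as $j-r$. The clock is *in phase* if the lag is a multiple of $P$. It has the following properties.

**(P1)** A deletion raises the lag by one. A retained symbol $x_j$ leaves a lag $d$ unchanged if $b_j=b_{j-d}$. Otherwise it lowers the lag, but not past a multiple of $P$.

**(P2)** While the clock is out of phase, the lag changes at least once in every $P$ positions. Hence $P^2$ consecutive retained symbols bring it into phase. If it is in phase, a deletion followed by $P$ retained symbols creates one hole and restores the lag.

**(P3)** On any input, removing one symbol changes the final reading by at most $P$.

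Property (P1) follows from the definition, and (P2) from the minimality of $P$. For (P3), one symbol advances the reading by at most $P$, and each update is monotone and commutes with translation by $P$.

The next lemma uses clocks and markers to cross a region without deserts. Its proof is in the appendix.

**LEMMA 4.3.** *Suppose $a\le i-2\ell$ and $u[a+1..i]$ contains no desert. There is a rule that, started after position $a$, lands within $\tau$ of $i-\ell$ with probability $1-o(1)$.*

If $u$ contains a desert, let $e$ be the largest position at which one ends. Let $b$ and $P$ belong to that desert. By the choice of $e$, any $\ell$ consecutive positions in $(e,i]$ include a defect. We distinguish three kinds of prefix.

- The prefix *ends in a long run* if $P=1$ and $e=i$.
- It is *quiet* if $P\ge2$ and $(e,i-k]$ contains fewer than $N$ defects.
- It is *anchored* in all other cases, including when it has no desert.

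**4.1 Anchored Prefixes:** Here we can align well enough to test for a single marker.

**LEMMA 4.4.** *Let $s=i-k\ge0$. Suppose a rule lands in $[0,s]$ w.o.p., and within $\tau$ of a fixed position $s-O(\ell)$ with probability $1-o(1)$. Then the extensions with next bit $0$ and those with next bit $1$ are separated with margin $\Omega(k^{-2})$.*

*Proof.* Choose $c$ so that $w=u[i-k+2..i]\,c$ is a marker. Then $x_{i+1}=c$ exactly when $w$ follows position $j_0=s+1$. Apply Lemma 4.1 with $r=\tau$. Let $t_0$ be a mode of $Z_{j_0}=1-V$, so that $\Pr(Z_{j_0}=t_0)\ge1/k$.

Add the signed rules for $t_0-k\le t\le t_0$. The sum has weight $O(k)$. Since $|V|=o(k)$, its landing measure on $j\ge j_0$ is $G(j)=p\Pr(Z_j\le t_0)$, up to error $O(n^{-3})$. This function is nonincreasing, its sum over $j>j_0+k/2$ is negligible, and
$$G(j_0)-G(j_0+1)=p^2\Pr(Z_{j_0}=t_0)\ge1/(2k).$$

Now apply $h_w$, which is bounded by $2$. In (2.1), the contribution of $j<j_0$ is determined by $u$. The word $w$ follows at most one position in $[j_0,j_0+k/2]$. Up to $O(n^{-3})$, the remaining contribution is thus $G(j_0)$ if $x_{i+1}=c$, and at most $G(j_0+1)$ otherwise. Dividing the statistic by $O(k)$ gives the test. ∎

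**LEMMA 4.5.** *If $u$ is anchored, the two values of the next bit are separated with margin at least $\lambda/\sigma$.*

*Proof.* By (4.1), margin $\Omega(k^{-2})$ suffices.

Suppose $u$ has no desert. If $i<k$, use $h_{u0}$. If $k\le i<2\ell$, apply Lemma 4.4 to the rule that reads nothing. Otherwise use the rule of Lemma 4.3 with $a=0$, forcing a stop once $p(i-\ell/2)$ symbols have been read in total. By regularity, this rule meets the conditions of Lemma 4.4.

Suppose $P=1$ and $e<i$, and say the desert consists of zeros. Read $p(e-\ell/2)$ symbols, which lands in the desert w.o.p., and apply Lemma 2.1(a). Up to negligible error, the landing measure is the unit mass at $e+1$. The word $u[e+2..i]$ has no desert, so the previous case applies.

Finally suppose $P\ge2$ and $(e,i-k]$ has at least $N$ defects. The first $N$ of them span at most $N\ell$ positions. Read $p(e-\ell/2)$ symbols and apply Lemma 4.2. The rule lands by $i-k$ w.o.p., and at a fixed position $a$ with probability $1-o(1)$. If $a>i-2\ell$, apply Lemma 4.4 directly. Otherwise first continue with Lemma 4.3, using the same forced stop as above. ∎

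**4.2 Quiet Prefixes:** This is the case that determines the exponent $1/6$. Assume that $u$ is quiet, so $i-e=O(\ell)$. We first improve the alignment error from $W$ to $R$.

**LEMMA 4.6.** *Let $j_1=e-\ell/2$. Some rule lands within $4W$ of $j_1$ w.o.p., and within $R$ of $j_1$ with probability $1-o(1)$.*

*Proof.* Divide the defects of $u[1..j_1]$ into clusters, by cutting at gaps longer than $\ell/4$. If no cluster has at least $N$ defects, put $g_0=0$.

Otherwise let $g$ be the final defect of the last such cluster. Then $g\le e-\ell+P$, and $(g,g+\ell/4]$ has no defect. Read $p(g+\ell/8)$ symbols and scan them backwards, applying Lemma 4.2 to the reversals of $u[1..g+\ell/4]$ and $b$. The lemma holds simultaneously for all starting points, so the random start is allowed. With probability $1-o(1)$, the scan identifies the symbol from a fixed position $g_0$. Only $O(1)$ defects of the cluster follow $g_0$.

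In both cases, $(g_0,j_1]$ contains $O(n/\ell)$ defects. Let $X$ be the final reading of a clock started at $0$ and fed the retained symbols of this interval. By (P3), switching the deletion at $j$ changes $X$ by at most $P$. By (P2), it changes nothing unless a defect, an endpoint of the interval, or another deletion lies within $3P^2$ of $j$. The Efron–Stein inequality gives
$$\operatorname{Var}X=O(nq^2+qn/\ell)=O(R^2/\lambda^2).$$
So $|X-\mathbb EX|\le R/3$ with probability $1-o(1)$.

Start the clock after the identified symbol, or at the beginning if $g_0=0$. Stop when its reading reaches $\mathbb EX$, subject to reading between $pj_1-2W$ and $pj_1+2W$ symbols in total. The symbols used in the backward scan all precede this range, so we have defined a rule. Regularity gives the first claim. Each symbol advances the clock by at least one, which gives the second. ∎

Apply Lemma 4.1 with $s=j_1+4W$, $D=8W$ and $r=R$. For $e-\ell/4\le j\le i+1$, the integer $t=\lfloor p(j-s)\rfloor$ exceeds $\lambda^2(D+r)$. Up to negligible error, the corresponding landing measure is a probability measure supported within $o(\rho)$ of $j$. We call this *starting near $j$*. It costs weight at most $2$.

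Consider the $N$ disjoint intervals $(i-100L,i-L]$ with $L=\rho,100\rho,\dots,100^{N-1}\rho$. They lie in $(e-\ell/4,i-k]$, so one of them has no defect. Fix that $L=\Theta(\rho)$, and shift $b$ so that $u_j=b_j$ on the interval. Put
$$B=\lambda(\lambda+\sqrt{qL}),\qquad\delta_0=1/(2B).$$

**LEMMA 4.7.** *For each word $w$ of length $2P+1$, there is a statistic $F_w$ with $|F_w|\le1$ whose expectation on a trace of a word $z$, $|z|\ge3.1L$, has the following properties. Up to negligible error, it depends only on $z[1..3.1L]$. It is negligible if $w$ does not occur there. It is at least $\delta_0$ if $w$ occurs in $z[2..2.9L]$.*

*Proof.* Let $X=\sum_{t=1}^{3L}h_w(\text{trace without its first }t\text{ symbols})$. By Lemma 2.1(c),
$$\mathbb EX=\sum_j\Pr(j\text{ is among the first }3L\text{ retained positions})\cdot[w\text{ follows position }j].$$
This is nonnegative. It is negligible when $w$ does not occur in $z[1..3.1L]$, and at least $p$ when $w$ occurs in $z[2..2.9L]$.

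If two words share their first $r$ symbols, their values of $h_w$ differ by $O(2^{-r})$. Hence truncating $z$ at $3.1L$ changes $X$ negligibly, except with probability $n^{-\omega(1)}$. Also, removing one trace symbol changes $X$ by $O(1)$: earlier terms change by a geometric series, and later terms shift by one index. Freedman's inequality now gives $|X-\mathbb EX|\le B/4$, except with probability $n^{-\omega(1)}$.

Let $F_w$ be $X/B$ clipped to $[-1,1]$. If $\mathbb EX\le B/2$, clipping has negligible effect. Otherwise $\mathbb EF_w\ge1/5$. ∎

The *stem* of an extension is its prefix ending at the $N$th defect after $i$, or at $i+50L$ if that comes first. A symbol at a non-defect equals the symbol $P$ places earlier. So a stem is determined by the positions and values of at most $N$ defects, and there are $n^{O(1)}$ stems. Our classes are the sets of extensions with a given stem.

**LEMMA 4.8.** *Two such classes with different next bits are separated with margin at least $\lambda/\sigma$.*

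*Proof.* By (4.1), margin $\Omega(\delta_0/L)$ suffices.

Define the holes of a stem by starting the clock at reading $i-L$ after position $i-L$, with no deletions. A stem has $O(k)$ defects after $i-L$. By (P2), holes arise only at or shortly after defects, so there are $O(k)$ holes. The first hole is the first position $a>i-L$ at which the stem differs from $b$. Until a second hole arises, the stem continues as $b_{a+1}b_{a+2}\cdots$, and its defects after $i-L$ lie in $[a,a+P)$. In particular, a stem with at most one hole has length $i+50L$.

Now run a clock on a trace started within $o(L)$ of $i-50L$. Ignore the holes made by the first $P^2$ symbols. Except with probability $O(qk+q^2L)=o(1)$, no deletion in this part of the stem lies within $3P^2$ of either end, of a defect, or of another deletion. On this event (P2) describes the holes seen through the end of the stem. Up to translation by a multiple of $P$, they are the holes of the stem and one *spurious* hole for each deletion.

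A given integer is spurious only if one of $O(1)$ specified positions is deleted, and distinct spurious holes come from distinct deletions. Thus, for any fixed distance $d$,
$$\Pr(\text{two holes at distance }d\text{ include a spurious one})=O(qk+q^2L)=o(1).\tag{4.2}$$

Let $x,y$ now denote the two stems. Let $a\le a'$ be their first holes, with $a'=\infty$ if $y$ has none. Since $x_{i+1}\ne y_{i+1}$, we have $i-L<a\le i+1$. Put $w=x[a-2P..a]$, which is not a subword of $b$.

*Case 1: the stem $y$ reaches $a+L$, and $w$ does not occur in $y[a-3L..a+L]$.* Start near $a-2.5L$ and apply $F_w$. Lemma 4.7 gives margin $\Omega(\delta_0)$.

This covers $a'>a+L$, so assume that $\Delta=a'-a\le L$. Call the stems *parallel* if $x_j=y_{j+\Delta}$ for all $j\in(i-100L,a+10L]$ at which both sides are defined. Call a second hole *early* if it is created by position $a+10L$ in $x$, or by position $a'+10L$ in $y$.

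*Case 2: the stems are not parallel, and neither has an early second hole.* Then $P\nmid\Delta$, since otherwise they would be parallel. An occurrence of $w$ in $y[a-3L..a+L]$ would end at a defect preceded by $P$ non-defects, and hence at $a'$. The $P$ symbols of $b$ before $a$ and before $a'$ would then agree, forcing $P\mid\Delta$. So Case 1 applies.

*Case 3: the stems are not parallel, and one of them has an early second hole.* Call that stem $z$ and the other $z'$. The *type* of a pair of holes $h<h'$ is $(h\bmod P,\,h'-h)$. The type of a stem is that of its first two holes. Start near $i-50L$, run the clock on $70L$ symbols, and order the observed pairs by their second holes.

Suppose $z'$ has a different type or no second hole. Accept if a pair of the type of $z$ appears, and does so before any pair of the type of $z'$. By (4.2), with probability $1-o(1)$ we accept on the class of $z$ and reject on the class of $z'$. Symbols beyond the stems do not affect this conclusion. The decision is made by the second true hole, and a stem without one covers everything read.

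Suppose instead that the types agree. Then $P\mid\Delta$. At the first mismatch $x_j\ne y_{j+\Delta}$, exactly one of the two clocks skips the next integer. So there is an offset $d$, determined within both stems, such that exactly one stem has a hole $d$ beyond its first hole. Find the first observed pair of the common type, and check for a hole $d$ beyond its first member. By (4.2), this pair consists of the first two true holes with probability $1-o(1)$. The tested integer is spurious with probability $o(1)$. Both subcases give constant margin.

*Case 4: the stems are parallel.* Since $x_{i+1}\ne y_{i+1}$, we have $\Delta\ge1$. Then $x_a\ne y_a$, so $a=i+1$. The defects after $i$ correspond under translation by $\Delta$. There are two possibilities.

- The stems end at corresponding $N$th defects, by positions $a+10L$ and $a'+10L$. Let $F$ indicate that the rule of Lemma 4.2 for these defects stops within $15L$ symbols.
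- The stems reach $a+10L$ and $a'+10L$. Let $F=F_w$.

Take any member of each class. Let $\varphi(j)$ and $\varphi'(j)$ be the expectations of $F$ on their traces started after $j$. For $a-30L\le j\le a-L/4$, Lemmas 4.2 and 4.7 give the following, up to negligible errors. The value $\varphi(j)$ is determined by the stem, and
$$\varphi'(j+\Delta)=\varphi(j),\qquad\varphi(j)=0\ \text{ if }j\le a-18L,\qquad\varphi(j)\ge\delta_0\ \text{ if }j\ge a-2L.$$

Put $j_-=a-20L$, $j_+=a-L/2$ and $t_\pm=\lfloor p(j_\pm-s)\rfloor$. Add the signed rules of Lemma 4.1 for $t_-<t\le t_+$. The sum has weight $O(L)$. Up to error $O(n^{-3})$, its landing measure is $G=p(H_+-H_-)$, where $H_\pm(j)=\Pr(Z_j\le t_\pm)$.

Each $H_\pm$ decreases from $1$ to $0$ within $o(L)$ of $j_\pm$, apart from negligible tails. So $H_\pm(j)-H_\pm(j+\Delta)$ is nonnegative, and has total mass $\Delta$ concentrated on $[j_\pm-\Delta-o(L),\,j_\pm+o(L)]$. Applying $F$, the expectations for the two classes differ, up to $O(n^{-2})$, by
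$$\sum_jG(j)\big(\varphi(j)-\varphi(j-\Delta)\big)=\sum_j\big(G(j)-G(j+\Delta)\big)\varphi(j)\ge p\Delta\delta_0-O(n^{-2}).$$
Each expectation is determined by its stem up to $O(n^{-2})$. Dividing by the weight gives margin $\Omega(\delta_0/L)$. ∎

**4.3 Prefixes Ending in Long Runs:** In the present range of $q$, only this case needs as many as $nq$ traces.

**LEMMA 4.9.** *Suppose the final run of $u$ has length $l\ge\ell$, and continues in $x$ for exactly $d\ge0$ further bits. There is a test, depending only on $u$, that separates $d=0$ from $d\ge1$. Its expectation lies on the correct side of the threshold by*
$$\Omega\big(\min\{1,(d+1)/\sqrt{1+ql}\}\big).$$

*Proof.* Say the run consists of zeros and starts at $a+1$. Let $\theta$ be a mode of $\mathrm{Bin}(l,p)$. Read $p(a+\ell/2)$ symbols, which lands in the run w.o.p., and count the zeros at the end of the part read. Apply Lemma 2.1(a), adding all further zeros read to this count. The statistic is the signed sum of the indicators that the count is at most $\theta$.

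If no $1$ follows the run, the expectation is negligible. Otherwise condition on the deletions through the end of the run and on those of all later zeros. By Lemma 2.1(a), the expectation is, up to negligible error,
$$f(d)=\Pr(\mathrm{Bin}(l+d,p)+Y\le\theta).$$
Here $Y$ counts the final zeros in the trace of $x[1..a]$. It is independent of the binomial, and $\Pr(Y=0)\ge p$.

The function $f$ is nonincreasing. For $d\ge1$, consider the event that $Y=0$ and at least half of the $d$ extra bits are retained. It gives
$$f(0)-f(d)\ge\frac p2\Pr\big(\theta-d/2<\mathrm{Bin}(l,p)\le\theta\big)=\Omega\big(\min\{1,d/\sqrt{1+ql}\}\big),$$
by the usual estimate for binomial probabilities near the mode. Use the threshold $(f(0)+f(1))/2$, and divide by the weight. ∎

Lemmas 4.5, 4.8 and 4.9 complete the proof of Lemma 2.3.

**THEOREM 4.1.** *Let $q\le n^{-1/6}(\log n)^{-C}$. Next-Bit Tournament reconstructs any $n$-bit string in polynomial time from $O((1+nq)\log n)$ traces, with probability $1-O(1/n)$. If also $nq\ge(\log n)^C$, then for every $K\ge1$ it succeeds with $\lceil Knq\rceil$ traces, except with probability $O(1/K)+o(1)$.*

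*Proof.* The first claim follows from Lemma 2.3 and a union bound.

For the second, let $m=\lceil Knq\rceil$. Each test for an anchored or quiet prefix errs with probability at most $e^{-K\lambda^2/2}$. These polynomially many tests contribute $o(1)$.

Now consider a run of the padded string, of total length $l\le n+1$. By Lemma 4.9, for an absolute constant $c>0$, the tests made inside it have total error probability at most
$$\sum_{d=0}^{l}\exp\Big(-cm\min\Big\{1,\frac{(d+1)^2}{1+ql}\Big\}\Big)\le(l+1)e^{-cm}+O\big(e^{-cm/(1+ql)}\big).$$
Since $m\ge(\log n)^C$, the first terms sum to $o(1)$ over all runs. So do the second terms for runs with $ql<1$. If $ql\ge1$, the second term is $O(ql/m)$. The run lengths sum to $O(n)$, so these terms total $O(nq/m)=O(1/K)$. ∎

**4.4 Lower Bounds:** The *affinity* of two laws is $\alpha=\sum_z\sqrt{\mu(z)\mu'(z)}$. It is multiplicative over independent observations, and revealing more information cannot increase it. Given $m$ samples from one of two equally likely laws, any procedure errs with probability at least $\alpha^{2m}/4$.

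**LEMMA 4.10.** *(a) The trace laws of $0^a1^{a+1}$ and $0^{a+1}1^a$ have affinity at least $\exp(-1/(aq))$.*

*(b) If $a$ is large and $a^{-1/5}\le q\le1/2$, the trace laws of $x=(01)^a1(01)^{a+1}$ and $y=(01)^{a+1}1(01)^a$ have affinity at least $\exp(-O(a^{-3/2}q^{-4}))$.*

*Proof.* (a) This is the example of [1]. For $\mu=\mathrm{Bin}(a,p)$ and $\mu'=\mathrm{Bin}(a+1,p)$, we have $\mu(j)/\mu'(j)=(a+1-j)/((a+1)q)$. Hence $\sum\mu^2/\mu'\le1+1/(aq)$. By Jensen's inequality, their affinity is at least $(1+1/(aq))^{-1/2}$. The two runs give two such factors.

(b) Regard each string as $2a+1$ blocks $01$ and one extra block $1$. Reveal whether the extra block survives, and reveal the list of nonempty remnants of blocks, with their boundaries. If the extra block is deleted, the two laws agree.

So condition on its survival and on the number $c$ of wholly deleted blocks. The law of $c$ is $\mathrm{Bin}(2a+1,q^2)$ for both strings. Except with probability $e^{-\Omega(aq^2)}$, we have $aq^2\le c\le a$. Assume this.

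There are $M=2a+1-c$ ordinary remnants. They are independent and identically distributed, and each equals the word $1$ with probability $\eta=q/(1+q)$. Let $g_x$ and $g_y$ be the laws of the number of them that precede the extra block. Direct calculation gives
$$\frac{g_x(j)+g_y(j)}2=g(j):=\frac{\binom{a+1}j\binom{a+1}{M-j}}{\binom{2a+2}M},\qquad g_x(j)-g_y(j)=\frac{2(M-2j)}{c+1}\,g(j).$$
The hypergeometric law $g$ has mean $M/2$, variance $\Theta(c)$ and largest atom $O(c^{-1/2})$. Therefore $\sum_j(g_x(j)-g_y(j))^2=O(c^{-3/2})$.

Let $Q$ be the law of $M+1$ independent ordinary remnants. Let $\xi_j$ indicate that entry $j+1$ is the word $1$. Relative to $Q$, the two lists have densities
$$f_x=\sum_jg_x(j)\xi_j/\eta,\qquad f_y=\sum_jg_y(j)\xi_j/\eta.$$
By independence, $\mathbb E_Q(f_x-f_y)^2=O(c^{-3/2}/q)$. Also, $(f_x+f_y)/2$ has mean $1$ and independent nonnegative summands of size $O(1/(q\sqrt c))$. The Chernoff bound gives $Q(f_x+f_y<1)\le e^{-\Omega(q\sqrt c)}$. So the conditional affinity satisfies
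$$2(1-\alpha)=\mathbb E_Q\big(\sqrt{f_x}-\sqrt{f_y}\big)^2\le\mathbb E_Q(f_x-f_y)^2+Q(f_x+f_y<1)=O(a^{-3/2}q^{-4}).$$
Here we used $q\sqrt c\ge q^2\sqrt a\ge a^{1/10}$. Averaging over the conditioning proves (b). ∎

**THEOREM 4.2.** *Let $q\le1/2$.*

*(a) Reconstructing every $n$-bit string with probability at least $9/10$ requires $\Omega(nq)$ traces. If $q\ge n^{-1/6}$, it requires $\Omega(n^{3/2}q^4)$ traces.*

*(b) Reconstructing a uniformly random $n$-bit string with probability bounded away from zero requires $\Omega(q\log^2n)$ traces. If $q\ge(\log n)^{-1/6}$, it requires $\Omega(q^4\log^{5/2}n)$ traces.*

*Proof.* For (a), apply Lemma 4.10 with $a=\Theta(n)$, padding both strings with the same suffix.

For (b), we follow [11]. Take either pair from the lemma, with $a=\Theta(\log n)$ and length at most $\frac13\log_2n$. Cut the random string into segments of this length. With probability $1-o(1)$, at least $\sqrt n$ segments belong to the pair. Reveal which segments these are, all other bits of the string, and the segment boundaries in every trace.

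What remains are independent uniform binary choices with independent observations. So the probability of success from $m$ traces is at most $(1-\alpha^{2m}/4)^{\sqrt n}+o(1)$. This tends to zero if $\alpha^{2m}\ge n^{-1/4}$. The two bounds on $\alpha$ give the two claims. ∎

## A Proof of Lemma 4.3

*Proof.* Let $j=i-\ell$. We choose checkpoints in $u$, starting with $a$. After a checkpoint $c$, take the least $c'\in[c+10k,j-10k]$ such that $u[c'+1..c'+k]$ is a marker. If there is none, take $j$ as the final checkpoint. Divide the marker checkpoints into consecutive groups of $N$, with possibly one incomplete group at the end.

With probability $1-o(1)$, the following all hold.

1. The deletions are regular.
2. For every $v\ge100$, no interval of at most $vk$ positions in $[i]$ contains $v$ deletions.
3. In each complete group, a strict majority of the checkpoints have no deletion within distance $2k$.

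Indeed, the second event fails with probability at most $n\sum_{v\ge100}(3kq)^v=o(1)$. The neighborhoods in the third are disjoint, so it fails with probability at most $n\cdot O(qk)^{N/2}=o(1)$. Assume all three events.

The rule moves a pointer in the trace from checkpoint to checkpoint. Its *error* is the true source position of the pointer minus the intended position. We show that each move changes the error by $o(\tau)$, as long as the error is below $k/5$.

*Short moves.* To advance $d\le3\ell$ positions, read $\lfloor pd\rfloor$ symbols. Regularity gives the claim.

*Long moves.* Suppose consecutive checkpoints satisfy $c'-c>3\ell$. The word $u[c+10k+1..c'-10k]$ contains no marker. By Lemma 2.2, its least period $P$ is at most $k/2$. It contains no desert, so $P>100$. Make a short move to $c+\ell/4$, start a clock for this periodic word, and make a short move of length $\ell$.

The clock comes into phase during the second move. Otherwise, by (P1), the lag would stay strictly between two consecutive multiples of $P$ for $\ell/2$ positions. By (P2), it would change at least $\ell/k-1$ times. But it rises at most $q\ell+\tau$ times, so it changes at most $2(q\ell+\tau)+P$ times. This is $o(\ell/k)$ by (4.1), a contradiction.

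Once the lag equals a multiple $d_0$ of $P$, it stays in $[d_0,d_0+100)$ for the rest of the periodic stretch. It cannot fall below $d_0$, by (P1). Suppose it reaches $d_0+100$, and consider the interval from its last value $d_0$ until the first such time. This interval contains some number $v\ge100$ of deletions, and the lag falls at most $v$ times in it. The clock is out of phase inside the interval, so (P2) bounds its length by $2vP\le vk$. This contradicts the second event.

From the end of the second short move, the clock therefore measures source distance with error $O(1)$. Use it to advance the intended position to $c'-\ell/4$. Finish with a short move to $c'$. The total change in the error is $o(\tau)$.

*Corrections.* At each marker checkpoint, look for its marker at offsets of at most $k/5$ from the expected place in the trace. By Lemma 2.2 there is at most one occurrence. Record the error that it implies, or $0$ if there is none. If no deletion lies within $2k$ of the checkpoint, the record equals the true error.

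Within a group, the true error varies by $o(\tau)$, since $N$ is constant. By the third event, the median record of a complete group is within $o(\tau)$ of the current error. Subtract this median from the number of symbols read in the next short move. By induction over the groups, the error stays $o(\tau)$ throughout, including at $j$.

The marker searches look ahead by fewer than $2k$ symbols, and each is followed by a move that reads more than $2k$ symbols. So the final pointer is the last symbol examined, and the procedure is a rule. ∎
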